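# Isomorphic coupled-task scheduling with geometric compatibility constraints on a single processor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identical coupled-tasks with sub-task lengths $a>b>0$ and idle time $a+b$. Minimizing the schedule length is $\mathcal{NP}$-hard for an arbitrary compatibility graph. We ask whether it remains hard when interference depends on only $r$ physical quantities: each task is given with an axis-parallel box in $\mathbb R^r$, and two tasks are compatible when their boxes are disjoint. We prove that the problem is polynomial for every fixed $r$. The main step is a polynomial-time algorithm for Hamiltonian Cycle in the disjointness graph of given boxes in fixed dimension. For $r=1$, such a graph on at least three vertices is Hamiltonian if and only if it is 1-tough, and an optimal schedule is found in time $O(n\log n)$. As a further consequence, the maximum scatter travelling salesman problem is polynomial for every fixed rational polyhedral norm.

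## 1 Introduction

A coupled-task consists of two operations separated by an exact delay [18]. Simonin, Darties, Giroudeau and König [19] used this model for the sensors of a torpedo, which send a pulse and later process its echo. Some acquisitions disturb one another, so they added a graph recording which tasks may be in progress together.

Their hardness proof lets this graph be arbitrary. The reason they give for compatibility is more concrete: two acquisitions may overlap if, for instance, they use different frequencies. Suppose that each acquisition occupies a frequency band, and perhaps also an interval of bearings and an interval of elevations, and that two acquisitions interfere only if they meet in every one of these respects. Is it still hard to find an optimal schedule? We show that it is not, for any fixed number of such quantities.

### 1.1 Notations

- We identify the $n$ tasks with the vertices of the compatibility graph $G_c$. The set of neighbours of a set $U$ is $N(U)$.
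- A *path cover* is a partition of the vertices into paths. A path may be a single vertex.
- A graph is *1-tough* if it is connected and deleting any $s\ge1$ vertices leaves at most $s$ components.
- A *box* is a product of $r$ closed intervals. In the *disjointness graph* of a family of boxes, two boxes are adjacent when they do not meet.

### 1.2 Main problem formulation

Each task uses the processor for $a$ time units, waits exactly $L=a+b$ units, and uses the processor for $b$ units, where $a>b>0$. Two tasks may be in progress simultaneously only if they are adjacent in $G_c$. The input consists of $a$, $b$ and one box in $\mathbb R^r$ per task, and $G_c$ is the disjointness graph of these boxes. We write
$$\Pi(r)=1\mid coupled\text{-}task,\ (a_i=a,\ b_i=b,\ L_i=a+b),\ \text{boxes in }\mathbb R^r\mid C_{max}.$$

### 1.3 Related work

For arbitrary graphs, [19] proves $\mathcal{NP}$-hardness and gives the approximation ratio $\frac{3a+2b}{2a+2b}$. It obtains the ratio $\frac{1+\sqrt3}2$ on classes where a minimum path cover can be computed. Other topologies and parameterized variants of coupled-task problems are studied in [5,8].

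Our graphs are the complements of the graphs of boxicity at most $r$. We know of no earlier polynomial algorithm for their Hamiltonicity, even when $r=1$. The algorithms for bounded clique-width [4] and bounded independence number [11] do not apply, since both parameters are already unbounded for $r=1$. Toughness characterizes Hamiltonicity for *intersection* graphs of intervals, and more generally for cocomparability graphs [9]. For threshold graphs, which are a subclass of our case $r=1$, see [10]. For the superclass of $2K_2$-free graphs, 2-toughness suffices [16], but Hamiltonicity is $\mathcal{NP}$-complete there.

Boxes of equal size lead to the maximum scatter travelling salesman problem of Arkin et al. [2], who solved it on a line and on a circle. Kozma and Mömke [15] gave an approximation scheme in fixed dimension. Barvinok et al. [3] proved it hard in Euclidean $\mathbb R^3$. They also showed that the *total* length of a tour can be maximized in polynomial time under a fixed polyhedral norm.

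We borrow three ideas. Our configurations adapt the "tunnel" encoding of tours in [3]. Merging subtours whose gaps overlap goes back to Gilmore and Gomory [13]. The plan of finding small cuts in an extremal solution and then using dynamic programming is in the spirit of Chudnovsky, Scott and Seymour [6]. In [3] only a fixed number of tunnels have to be connected. Here each axis may break into arbitrarily many pieces, and this is the main difficulty.

### 1.4 Contribution and organization of this paper

| Compatibility graph | Complexity ($a>b>0$, $L=a+b$) | Reference |
|---|---|---|
| arbitrary | $\mathcal{NP}$-hard | [19] |
| boxes, $r$ part of the input | $\mathcal{NP}$-hard | Remark 1 |
| boxes, $r$ fixed | polynomial, exponent $O(r^7)$ | Theorem 2 |
| intervals ($r=1$) | $O(n\log n)$ | Theorem 4 |

*Table 1. Complexity according to the compatibility graph. The boxes are part of the input.*

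Section 2 reduces $\Pi(r)$ to Hamiltonian Cycle. Section 3 solves that problem for fixed $r$. Section 4 treats intervals and boxes of equal size.

## 2 From schedules to Hamiltonian cycles

We first recall the graph formulation of [19], called Min-SLDPC there.

**Lemma 1** ([19]). *Give cost $a$ to a path with two vertices and cost $a+b$ to every other path. The optimal schedule length is $n(a+b)$ plus the minimum cost of a path cover of $G_c$.*

*Proof.* The starting times of two tasks must differ by at least $2L$, or else by an amount in $[a,L]$, in which case the tasks must be compatible. Since $L<2a$, only tasks that are consecutive in the starting order can overlap. A schedule therefore splits into blocks, each of which follows a path.

In a block of $\ell\ge3$ tasks, each difference between consecutive starting times is at most $L$, and two successive differences sum to at least $2L$. So all equal $L$, and the block has length $(\ell+1)L$. The same formula holds for $\ell=1$. For $\ell=2$ the least length is $2L+a$. All these lengths are attainable. ∎

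**Lemma 2.** *$\Pi(r)$ reduces to $n^{O(r)}$ instances of Hamiltonian Cycle on disjointness graphs of at most $2n$ boxes in $\mathbb R^r$.*

*Proof.* Add $j\ge1$ boxes disjoint from each other and from all the others. A graph with at least two vertices has a cover by at most $j$ paths exactly when the enlarged graph is Hamiltonian. Thus minimum path covers can be computed.

Suppose that a cover contains $r+1$ two-vertex paths. Two of them, $uv$ and $u'v'$, are separated along the same axis, say with $u$ before $v$ and $u'$ before $v'$. Then $u$ is before $v'$ or $u'$ is before $v$. Joining the two paths changes their cost from $2a$ to $a+b<2a$.

So an optimal cover has at most $r$ two-vertex paths. Enumerate them, complete each choice with a minimum path cover of the remaining tasks, and keep the cheapest result. ∎

**Remark 1.** Every graph is a disjointness graph of boxes if $r$ is unrestricted. Use one axis per edge $uv$, with $[0,1]$ for $u$, $[2,3]$ for $v$ and $[0,3]$ for the other vertices. By [19], the problem is $\mathcal{NP}$-hard when $r$ is part of the input.

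## 3 Polynomial-time algorithm for a fixed dimension

Throughout this section $n\ge3$. We sort the $2n$ endpoints on each axis, putting lower endpoints first in case of a tie, and rename them $1,3,\dots,4n-1$. This preserves $G_c$.

### 3.1 Configurations

A *side* is an element of $\{\pm1,\dots,\pm r\}$. Its *range* is $[0,4n]$ if it is positive and $[-4n,0]$ otherwise. For a task $v$ and an axis $i$, let $v_i$ be its lower endpoint and $v_{-i}$ the negative of its upper endpoint. Then $u$ and $v$ are compatible exactly when $u_\sigma+v_{-\sigma}>0$ for some side $\sigma$. Always $v_\sigma+v_{-\sigma}<0$.

A *token* is a pair $(\sigma,x)$ with $x$ odd and in the range of $\sigma$. For even $z$ in this range, $(\sigma,z)$ and $(-\sigma,-z)$ are two names for one *point* of axis $|\sigma|$. The *load* of a multiset of tokens is
$$\lambda(\sigma,z)=\#\{\text{tokens }(\sigma,x):x>z\}-\#\{\text{tokens }(-\sigma,-y):y>z\}.$$

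Two tokens $(\sigma,x)$ and $(-\sigma,-y)$ with $y\le x$ form a *link*. The load of a link is the indicator of its *gap*, the set of points $(\sigma,z)$ with $y<z<x$.

A multiset can be partitioned into links if and only if its load is nonnegative everywhere. Indeed, nonnegativity at the bottom of each range forces equally many tokens on opposite sides. The $j$-th largest $x$ is then at least the $j$-th largest $y$.

Give each task $v$ two *stubs*. A stub placed on side $\sigma$ becomes the token $(\sigma,v_\sigma)$, and its *anchor* is the point $(\sigma,v_\sigma-1)$. A *configuration* is a placement of all stubs with nonnegative load. In a configuration:

- a point is *covered* if its load is positive;
- a *segment* is a maximal run of consecutive covered points on an axis;
- the *segment graph* has one node per segment, and each task is an edge, possibly a loop, between the segments of its two anchors.

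The last definition makes sense because endpoints are distinct, so the gap of a link between two stubs contains both anchors. For the same reason, every node of the segment graph has positive even degree. A configuration is *connected* if its segment graph is connected.

**Lemma 3.** *$G_c$ is Hamiltonian if and only if it has a connected configuration. Such a configuration yields a Hamiltonian cycle in polynomial time.*

*Proof.* Representing each edge of a Hamiltonian cycle by a link gives a connected configuration.

Conversely, partition the stubs into links. This covers $G_c$ by disjoint cycles, where a doubled edge counts as a cycle. If the gaps of two links in different cycles share a point, exchange their partners. This produces two links again and merges the cycles. Repeat while possible.

At the end, each covered point is covered by just one cycle. Between two consecutive covered points lies a single endpoint, at which gaps can only begin or only end. So some gap contains both points. Each segment therefore belongs to one cycle, and connectivity leaves only one cycle. ∎

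### 3.2 Cuts

A *cut* $\theta$ chooses an even number $\theta_\sigma$ in the range of each side. Its *mirror* is given by $\theta^*_\sigma=-\theta_{-\sigma}$. A vector is *below* $\theta$ if it is smaller in every coordinate. Let $J(\theta)$ be the set of tasks below $\theta$, and put
$$g(\theta)=n-|J(\theta)|-|J(\theta^*)|.$$
When $\theta\le\theta^*$, this is the number of boxes disjoint from $\prod_i[\theta_i,\theta_i^*]$ minus the number containing it. The least and the greatest cut both have $g=0$.

We need a counting identity in slightly greater generality. Let $X$ be a family of vectors indexed by the sides, whose entries are odd numbers in range or $-\infty$. Place each vector on a side where it is finite, so that it becomes a token. A vector $p$ placed on $\sigma$ *crosses* $\theta$ if $p_\sigma<\theta_\sigma$ and $p_\tau>\theta_\tau$ for some $\tau$. Let $c(\theta)$ count the crossing vectors, and let $J_X(\theta)$ be the family of vectors below $\theta$.

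Exactly $|J_X(\theta)|+c(\theta)$ vectors are smaller than $\theta$ on their own side. Applying this to $\theta$ and to $\theta^*$ gives
$$|X|-|J_X(\theta)|-|J_X(\theta^*)|=\sum_\sigma\lambda(\sigma,\theta_\sigma)+c(\theta)+c(\theta^*).\tag{1}$$
For a configuration, take two copies of each task. We obtain
$$2g(\theta)=\sum_\sigma\lambda(\sigma,\theta_\sigma)+c(\theta)+c(\theta^*).\tag{2}$$

Put $K=900r^5$, and call a cut *narrow* if $g(\theta)\le K$. This notion depends only on the boxes. We next show that a connected configuration can be chosen so that every uncovered point lies on a narrow cut.

### 3.3 Structure of a maximal configuration

Suppose that $G_c$ is Hamiltonian. Fix a connected configuration whose set $Z$ of covered points is maximal under inclusion. Let $\lambda$ be its load, and let $T$ be the set of tasks in a spanning tree of its segment graph.

A side $\tau$ is *open* for a task $v$ if $v\notin T$ and $(\tau,v_\tau-1)\in Z$. Let $c^\circ(\theta)$ count the stubs that cross $\theta$ with $\tau$ open for their task. A cut is *light* if
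$$\sum_\sigma\lambda(\sigma,\theta_\sigma)+c^\circ(\theta)+c^\circ(\theta^*)\le43r.\tag{3}$$
The mirror of a light cut is light, and so are the least and the greatest cut.

A *rule* $R$ is an ordered pair of tokens, written $(\sigma,x)\to(\tau,y)$. A cut *satisfies* it if $\theta_\sigma>x$ implies $\theta_\tau>y$. The *mirror* of $R$ is $(-\tau,-y)\to(-\sigma,-x)$. A cut satisfies the mirror of $R$ exactly when its own mirror satisfies $R$.

Let $\mu_R$ be the load of the two tokens $(\sigma,x)$ and $(-\tau,-y)$, which we call the *terminals* of $R$. A rule and its mirror have the same terminals. Along a closed walk of rules, the terminals pair up into links with empty gaps, so the loads $\mu_R$ sum to zero.

A rule is *safe* if every light cut satisfies it. Safe rules are closed under composition and mirroring. They include $(\sigma,x)\to(\sigma,y)$ whenever $y\le x$.

**Lemma 4.** *Let $R_1,\dots,R_h$ be safe rules with $h\le2r$, and let $F$ be a set of at most $8r$ tasks. Some stubs of tasks outside $F$ can be moved to open sides so that the new load $\lambda'$ satisfies*
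$$\lambda'+2\sum_i\mu_{R_i}\ge\mathbf 1_Z.$$

*Proof.* We build a family $X_0$ of vectors, regarding a token as a vector with one finite entry.

- For each stub of a task $v$, keep the entry of $v$ on the stub's present side. If $v\notin F$, also keep its entries on the open sides. Set the other entries to $-\infty$.
- For each segment, running from $(\sigma,z)$ up to $(\sigma,z')$, add the tokens $(\sigma,z-1)$ and $(-\sigma,-z'-1)$. Together they have load $-1$ on the segment and $0$ elsewhere.

In its present placement, $X_0$ has load $\lambda-\mathbf 1_Z\ge0$. Now add two copies, called *twins*, of each of the $2h$ terminals. Let $\Gamma$ be the graph on all these vectors in which $p$ and $q$ are adjacent if $p_\sigma+q_{-\sigma}\ge0$ for some $\sigma$. It has no loops, and $\Gamma[X_0]$ has a perfect matching. A perfect matching of $\Gamma$ gives the required placement. Suppose that there is none.

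By the Gallai–Edmonds theorem [17, Chapter 24], there is a set $S$, invariant under all automorphisms of $\Gamma$, such that $\Gamma-S$ has more than $|S|$ odd components. As in Lemma 2, two disjoint edges arising from the same axis are joined by an edge. So at most $r$ components contain an edge, and the set $I$ of isolated vertices of $\Gamma-S$ satisfies
$$|S|<|I|+r.\tag{4}$$

A pair of twins lies in $S$, in $I$, or in a single component. Suppose that $s$ pairs lie in $S$ and $j$ pairs lie in $I$. Deleting all twins lowers $|S|$ by $2s$ and lowers the number of odd components by at most $2j$. Since $\Gamma[X_0]$ has a perfect matching, $j>s$. Hence some $R_i$ has one terminal in $I$ and the other outside $S$.

Let $\theta$ be the least cut that has all of $I$ below it. If $p\in I$ and $q\notin S$, then $p_{-\sigma}+q_\sigma\le-2$ for every $\sigma$, because finite entries are odd. So every vector outside $S$ is below $\theta^*$. One terminal of $R_i$ is thus below $\theta$ and the other is below $\theta^*$. This says that $\theta$ or $\theta^*$ violates $R_i$. Therefore $\theta$ is not light.

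On the other hand, apply (1) to $X_0$. By (4), and since $j\le4r$, its left side is at most $|S|-|I|+2j<9r$. Its right side is at least the left side of (3) minus $2r+4|F|$. So the left side of (3) is less than $9r+2r+32r=43r$, a contradiction. ∎

Lemma 4 never moves a task of $T$, and never moves an anchor outside $Z$. The next lemma handles these two kinds of moves when many are available together.

Put $k=16r^2$. A rule $(\sigma,x)\to(\tau,y)$ with $\sigma\ne\tau$ is *heavy* if there are $k$ tasks $v$, its *witnesses*, such that:

1. each has a stub on $\sigma$, and satisfies $v_\sigma\le x$ and $v_\tau\ge y$;
2. either no segment contains two of the points $(\sigma,v_\sigma-1)$, or no segment contains two of the points $(\tau,v_\tau-1)$.

Let $D$ be the directed multigraph on the tokens with one *safe arc* for each safe rule, and one *heavy arc* for each heavy rule and for each mirror of a heavy rule.

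**Lemma 5.** *No closed walk of $D$ contains a heavy arc.*

*Proof.* Take a closed walk with the least positive number $h$ of heavy arcs. Suppose that two of them start on the same side, at $(\sigma,x)$ and $(\sigma,x')$ with $x\le x'$. The part of the walk from the first start to the second, followed by the safe arc $(\sigma,x')\to(\sigma,x)$, contradicts minimality. So $h\le2r$.

Compose the safe arcs between consecutive heavy arcs, and undo any mirroring of the heavy arcs. We get safe rules $R_1,\dots,R_h$ and heavy rules $H_i:(\sigma_i,x_i)\to(\tau_i,y_i)$ with
$$\sum_i\mu_{R_i}+\sum_i\mu_{H_i}=0.\tag{5}$$
We shall construct a connected configuration that covers more than $Z$.

*Choice of the tasks to move.* Choose pairwise disjoint sets $W_i$ of $8r$ witnesses of $H_i$, and select a stub on $\sigma_i$ for each member of $W_i$. In the segment graph, identify the segments of the selected stubs of $W_i$ into a node $s_i$. Different $s_i$ may coincide. The resulting multigraph $M$ is connected and has even degrees.

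Let $u_i$ be the member of $W_i$ with the least entry on $\sigma_i$. Delete the edges $u_1,\dots,u_h$. Then, for $i=1,\dots,h$, delete an edge $w_i\in W_i\setminus\{u_i\}$ that is not a bridge of the current graph.

Such an edge exists. Fewer than $4r$ edges have been deleted, so at most $8r-2$ nodes have odd degree. The bridges at $s_i$ cut off disjoint parts, each containing a node of odd degree. There are $8r-1$ candidates, all incident with $s_i$.

Call the remaining graph $M'$. The two ends of each $w_i$ are connected in $M'$. The undeleted edges of $T$ form at most $2h+1$ components on the nodes of $M$. Adding a suitable set $E$ of at most $2h$ edges of $M'$ to them therefore gives the same components as $M'$. Put $F=E\cup\{u_i,w_i:1\le i\le h\}$, so that $|F|\le8r$.

*The new load.* Apply Lemma 4 to the $R_i$ and $F$. Then move the selected stubs of $u_i$ and $w_i$ from $\sigma_i$ to $\tau_i$. Moving such a stub of a task $v$ changes the load by
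$$-\mu_{H_i}+\mathbf 1\{(\sigma_i,z):v_{\sigma_i}<z<x_i\}+\mathbf 1\{(\tau_i,z):y_i<z<v_{\tau_i}\}.$$
By (5), the final load is at least $\mathbf 1_Z$ plus all these indicators. We thus have a configuration that covers $Z$.

By the choice of $u_i$, the former anchors of all the selected stubs of $W_i$ now lie in one segment. The new anchors of $u_i$ and $w_i$ also lie in one segment $t_i$, since anchors are always covered and the points between them are counted by the indicators. By condition 2, some point outside $Z$ is now covered.

*Connectivity.* Each node of $M$ lies in one new segment. The tasks of $E$ and the undeleted tasks of $T$ have not moved. So nodes connected in $M'$ are still connected.

The task $w_i$ joins $t_i$ to its unmoved end, which is connected to $s_i$. The task $u_i$ joins $t_i$ to its own unmoved end. Hence the two ends of every edge of $M$ are connected, and all old segments and all $t_i$ lie in one component. Every new segment contains an anchor, and every anchor lies in $Z$ or in some $t_i$. The new configuration is therefore connected, which contradicts the maximality of $Z$. ∎

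**Theorem 1.** *If $G_c$ is Hamiltonian, it has a connected configuration in which every uncovered point $(\sigma_0,z_0)$ satisfies $\theta_{\sigma_0}=z_0$ for some narrow cut $\theta$.*

*Proof.* We use the configuration fixed above. Let $(\sigma_0,z_0)\notin Z$. If $z_0$ is an end of the range, take the least or the greatest cut. Otherwise consider the tokens reachable in $D$ from $(\sigma_0,z_0-1)$.

Suppose that $(\sigma_0,z_0+1)$ is reachable. A safe arc leads back, so by Lemma 5 the walk uses only safe arcs. The rule $R:(\sigma_0,z_0-1)\to(\sigma_0,z_0+1)$ is then safe. Its load $\mu_R$ is $-1$ at our point and $0$ elsewhere. Lemma 4, with $F=\emptyset$, gives a configuration covering this point and $Z$. It is connected, because $T$ has not moved and all anchors lie in $Z$. This contradicts maximality.

The reachable tokens on each side form an initial part of its range. Define $\theta$ by requiring that $\theta_\sigma>x$ exactly when $(\sigma,x)$ is reachable. Then $\theta_{\sigma_0}=z_0$, and $\theta$ satisfies every arc of $D$. Since the arcs are closed under mirroring, so does $\theta^*$. We bound the right side of (2).

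Write $R_{\sigma\tau}$ for the rule $(\sigma,\theta_\sigma-1)\to(\tau,\theta_\tau+1)$, whenever both tokens are in range. It is violated by $\theta$, so it is neither safe nor heavy.

*Loads and open sides.* For all $\sigma,\tau$ there is a light cut $\psi$ with $\psi_\sigma\ge\theta_\sigma$ and $\psi_\tau\le\theta_\tau$. Take one violating $R_{\sigma\tau}$, or the least or the greatest cut if that rule is undefined. The case $\sigma=\tau$ gives $\lambda(\sigma,\theta_\sigma)\le43r$. A stub on $\sigma$ that crosses $\theta$ through an open side $\tau$ crosses $\psi$ in the same way. Hence $c^\circ(\theta)\le4r^2\cdot43r$.

*Other crossing stubs of tasks outside $T$.* These satisfy $v_\sigma<\theta_\sigma$ and $v_\tau>\theta_\tau$ with $(\tau,v_\tau-1)\notin Z$. Each pair $(\sigma,\tau)$ accounts for fewer than $k$ tasks, since otherwise $R_{\sigma\tau}$ would be heavy.

*Tasks of $T$.* Let $v\in T$ have a crossing stub on $\sigma$ and its other stub on $\rho$. Choose $\tau$ with $v_\tau>\theta_\tau$, taking $\tau=\rho$ if possible. Suppose that $2k$ tasks give the same triple $(\sigma,\rho,\tau)$. As edges of a tree, they meet more than $2k$ segments. So either their first stubs or their second stubs are anchored in at least $k$ different segments.

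In the first case $R_{\sigma\tau}$ is heavy. In the second case $R_{\sigma\tau}$ is heavy if $\tau=\rho$. If $\tau\neq\rho$, then $v_\rho<\theta_\rho$ for all these tasks, and $R_{\rho\tau}$ is heavy. Each triple therefore accounts for fewer than $2k$ tasks.

Altogether $c(\theta)\le172r^3+2(4r^2k+16r^3k)\le812r^5$. The same argument bounds $c(\theta^*)$. By (2), $g(\theta)\le43r^2+812r^5\le K$. ∎

### 3.4 The algorithm

There are $(2n+1)^{2r}$ cuts, and we evaluate $g$ on all of them. If some value is negative, then $G_c$ is not Hamiltonian by (2). Assume from now on that $g\ge0$.

Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. We have $J(\theta\wedge\psi)=J(\theta)\cap J(\psi)$ and $J(\theta\vee\psi)\supseteq J(\theta)\cup J(\psi)$, and mirroring exchanges the two operations. Thus
$$g(\theta\wedge\psi)+g(\theta\vee\psi)\le g(\theta)+g(\psi).$$

Let $\mathcal L$ be the closure of the narrow cuts under $\wedge$ and $\vee$. It is closed under mirroring. There are only $2r$ coordinates, so each member is a maximum of at most $2r$ minima, each of at most $2r$ narrow cuts. Consequently $g\le K':=4r^2K$ on $\mathcal L$.

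Compute a maximal chain $\theta^0<\dots<\theta^q$ in $\{\theta\in\mathcal L:\theta\le\theta^*\}$. Its first member is the least cut. The *boundary points* $(\sigma,\theta^t_\sigma)$ divide the axes into nonempty open intervals, called *windows*. The window $(\theta^{t-1}_\sigma,\theta^t_\sigma)$ on side $\sigma$ has *level* $t$. The central window $(\theta^q_i,(\theta^q)^*_i)$ of axis $i$ has level $q+1$. Each level has at most $2r$ windows.

**Lemma 6.** *No narrow cut has a coordinate inside a window.*

*Proof.* Let $\varphi$ be narrow. If $\theta^{t-1}_\sigma<\varphi_\sigma<\theta^t_\sigma$, then $(\varphi\vee\theta^{t-1})\wedge\theta^t$ could be inserted in the chain.

For the central windows, put $\theta=\theta^q$ and $\psi=(\varphi\vee\theta)\wedge\theta^*$. The cut $\psi\wedge\psi^*$ is at least $\theta$ and at most its own mirror, so it equals $\theta$. Mirroring gives $\psi\vee\psi^*=\theta^*$. Each $\psi_\sigma$ therefore equals $\theta_\sigma$ or $\theta^*_\sigma$, and $\varphi_\sigma$ cannot lie strictly between them. ∎

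By Theorem 1, we may require every point inside a window to be covered. A window is *trivial* if it contains no point, that is, if it contains just one endpoint.

A stub belongs to the window of the endpoint it uses, and has the level of that window. The level of a task $v$ is the least $t$ such that $v\in J(\theta^t)$ or $v\notin J((\theta^t)^*)$, and is $q+1$ if there is none. A stub *straddles* $t$ if exactly one of its own level and its task's level is at most $t$.

Such a stub crosses $\theta=\theta^t$ or $\theta^*$. To see this, let it belong to $v$ and lie on $\sigma$. Its level exceeds $t$ exactly when $\theta_\sigma<v_\sigma<\theta^*_\sigma$.

- If only the task has level at most $t$, then $v\notin J(\theta)$, hence $v\notin J(\theta^*)$, and the stub crosses $\theta^*$.
- If only the stub has level at most $t$, then $v\in J(\theta^*)\setminus J(\theta)$, hence $v_\sigma<\theta_\sigma$, and the stub crosses $\theta$.

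By (2), in every configuration at most $2K'$ stubs straddle $t$, and each boundary point has load at most $2K'$.

A *skeleton* consists of some *marked* tasks, a side for each of their stubs, and a prescribed load in $\{0,\dots,2K'\}$ at each boundary point, equal to $0$ at the ends of the axes. It must satisfy three conditions.

**(S1)** For each $t$, at most $2K'$ marked stubs straddle $t$, and at most $4K'+4r$ marked tasks have level $t$. Every task with an endpoint in a trivial window of its own level is marked.

**(S2)** For each $t$, the stubs of the unmarked tasks of level $t$ can be placed in windows of level $t$ so that the following holds in each of these windows. Start with the prescribed load on its left. Moving right, add one for each stub at an upper endpoint and subtract one for each stub at a lower endpoint, marked stubs included. The count is positive at all inner points and ends at the prescribed load on its right.

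**(S3)** Join each marked task to the windows of its stubs. Join two adjacent windows if the prescribed load between them is positive. In this graph, all marked tasks and all nontrivial windows lie in one component.

**Lemma 7.** *$G_c$ is Hamiltonian if and only if a skeleton exists.*

*Proof.* Consider a configuration that covers all points inside windows. The covered points in the closure of a window lie in one segment, and the windows whose closures meet a given segment are joined through covered boundary points. So the configuration is connected exactly when all tasks lie in one component of the graph of (S3), formed with every task marked. That component then contains all nontrivial windows.

Given a skeleton, (S2) yields such a configuration, whose loads are the running counts. By (S1), unmarked tasks use only nontrivial windows. By (S3), the configuration is connected.

Conversely, take the configuration of Theorem 1 and prescribe its actual loads. At level $t$, mark the tasks having a stub of another level. That stub straddles $t-1$ or $t$, so there are at most $4K'$ of them. Mark the at most $2r$ tasks required by (S1). The remaining tasks of level $t$ form a multigraph on its windows; mark a spanning forest of it, which has fewer than $2r$ edges. All three conditions hold. ∎

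**Theorem 2.** *Fix $r$. Given $n$ boxes in $\mathbb R^r$, one can find a Hamiltonian cycle of their disjointness graph, or decide that none exists, in polynomial time with exponent $O(r^7)$. A minimum path cover and an optimal solution of $\Pi(r)$ can be found within the same bound.*

*Proof.* By Lemmas 2, 3 and 7, it suffices to search for a skeleton.

Given the marked tasks and boundary loads that concern level $t$, condition (S2) is an integer system. Its variables are the numbers of stubs of each unmarked task on each permitted side, which are nonnegative, and the counts at inner points, which are at least $1$. It has one equation per unmarked task and one per endpoint. Each variable occurs in two equations, with coefficients $\pm1$. Integer systems with bounds on the variables, in which the absolute values in each column sum to at most $2$, are solvable in polynomial time by the theorem of Edmonds and Johnson [17, Chapter 36].

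We now scan the levels in order. A marked task and its sides are chosen at the first level at which the task or one of its stubs occurs, and are remembered until the last such level. After level $t$, the state records:

- the remembered tasks and their sides, of which there are at most $2K'$ because each has a stub straddling $t$;
- the prescribed loads at the points $(\sigma,\theta^t_\sigma)$;
- how these tasks and boundary points are connected by the part of the graph of (S3) built so far;
- which of these components contain a marked task or a nontrivial window, and whether a component containing one has already been completed.

A transition chooses $O(K')$ new marked tasks and at most $2r$ loads, checks (S1) and (S2), and updates the components. We accept if exactly one component containing a marked task or a nontrivial window is completed in all. For fixed $r$ there are $O(n)$ levels and $n^{O(K')}$ states and transitions, and $K'=O(r^7)$. ∎

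## 4 Instances with particular geometries

### 4.1 Frequency bands: the case $r=1$

For intervals there is a simple criterion and a much faster algorithm. A *barrier* is a nonempty independent set $U$ with $|N(U)|\le|U|$ and $|N(U)|<n/2$.

**Theorem 3.** *For the disjointness graph of $n\ge3$ intervals, the following are equivalent: it is Hamiltonian; it is 1-tough; it has no barrier. Given the intervals, a Hamiltonian cycle or a barrier can be found in time $O(n\log n)$.*

*Proof.* Hamiltonian graphs are 1-tough, and deleting the neighbours of a barrier contradicts 1-toughness. It remains to give the algorithm. Normalize the endpoints as in Section 3.

For a point $z$, let $A$, $I$ and $B$ be the sets of intervals lying left of $z$, containing $z$, and lying right of $z$. List $B$ by increasing lower endpoint, followed by $A$ by increasing upper endpoint, as $y_1,\dots,y_m$. The neighbours of each member of $I$ are consecutive in this list.

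Call the pair $y_jy_{j+1}$ *slot $j$*. A *seating* gives distinct slots to the members of $I$, each member being adjacent to both tasks of its slot. The edges from the members to their slots form a path cover with all ends in $A\cup B$.

For any path cover with its ends in $A\cup B$, let $\delta$ be the number of paths with both ends in $A$ minus the number with both ends in $B$. Every member of $A$ is adjacent to every member of $B$. So if $\delta=0$, the paths can be joined into a Hamiltonian cycle.

*Finding a seating.* We use the greedy rule for convex bipartite matching [14]. Treat the members of $I$ by increasing last admissible slot, and give each its first free admissible slot. After the initial sort this takes linear time [12].

If the rule fails at $v$, we obtain a nonempty $U\subseteq I$ with $|N(U)|\le|U|$. If $v$ has no admissible slot, take $U=\{v\}$. Otherwise take $v$ and the occupants of the maximal run of occupied slots ending at the last admissible slot of $v$. All their admissible slots lie in this run, which gives the inequality.

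*Case 1: every seating requested below is found.* We have $\delta=-n$ at $z=0$ and $\delta=n$ at $z=4n$. Binary search finds a seating with $\delta=0$, or seatings at consecutive points $z<z'$ with negative and positive $\delta$ respectively. Reflecting the axis if necessary, assume that the endpoint between them is the upper endpoint of a task $v$.

Unseat $v$ at $z$ and append it to the list. This gives a seating at $z'$ and raises $\delta$ by at most $2$. If $\delta$ jumps from $-1$ to $1$, the slot of $v$ was inside $A$, and deleting only one of the two edges at $v$ gives $\delta=0$. Otherwise we have reached $\delta=0$, or we have two seatings $f,f'$ at $z'$ with $\delta(f)<0<\delta(f')$.

While some slot is used by $f'$ but not by $f$, change $f$ by moving there the task that occupies it in $f'$. Each task moves at most once. At the end the two seatings use the same slots, so they have the same $\delta$. Each move changes $\delta$ by at most $2$.

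If $\delta$ skips $0$, some task $u$ is about to move from a slot inside $A$ to a free slot $y_jy_{j+1}$ inside $B$, at a moment when $\delta=-1$. Instead, replace just one edge at $u$ by $uy_j$. Since slot $j$ is free, $y_j$ ends a path that does not contain $u$. The result is a path cover with $\delta=0$.

*Case 2: the greedy rule returns a set $U$.* If $U$ is not a barrier, then $|U|=|N(U)|=n/2$. So $U=I$ and $m=n/2$. Choose $w_0\in I$ adjacent to $y_1$, and run the greedy rule on $I\setminus\{w_0\}$. A failure now gives a barrier. Otherwise, let $w_j$ occupy slot $j$ for $1\le j<m$.

Starting from $w_0y_1w_1$, we maintain a path through $y_1,\dots,y_j,w_0,\dots,w_j$. One end is $w_j$. The other is a task $u\in\{w_0,\dots,w_{j-1}\}$ whose last neighbour in the list is furthest.

If $u$ is not adjacent to $y_{j+1}$, then $\{w_0,\dots,w_{j-1}\}$ is a barrier. Otherwise both ends are adjacent to $y_{j+1}$. When $j=m-1$, this closes a Hamiltonian cycle. When $j<m-1$, attach $y_{j+1}w_{j+1}$ to an end whose last neighbour comes first. ∎

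**Remark 2.** The criterion fails for $r=2$. Attach a pendant vertex to each corner of a triangle and add a universal vertex. This graph is 1-tough and not Hamiltonian [7]. One axis realizes the universal vertex and the four-vertex path between two pendant vertices. A second axis realizes the remaining edges, which form a star.

**Theorem 4.** *$\Pi(1)$ can be solved in time $O(n\log n)$. If $\nu$ is the size of a maximum matching of $G_c$, the optimal length is $2(n-\nu)(a+b)+\varepsilon$ with $\varepsilon\in\{0,a,a+b\}$.*

*Proof.* Graphs with fewer than three vertices are handled directly. A maximum matching of disjoint intervals can be found in time $O(n\log n)$ [1]. Write its edges as $u_iv_i$, with $u_i$ left of $v_i$, sorted by the upper endpoint of $u_i$. Then $v_1u_1v_2u_2\cdots v_\nu u_\nu$ is a path. With the $d=n-2\nu$ unmatched tasks, it gives a cover of cost at most $(d+1)(a+b)$.

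Every cover has at least $d$ paths of odd order, and $2a>a+b$. By Lemma 1, the formula follows. Moreover, $\varepsilon=0$ exactly when $d$ paths cover $G_c$. Failing this, $\varepsilon=a$ exactly when $d$ paths cover $G_c-u-v$ for some edge $uv$. If $d=0$, the latter means $n=2$.

For $d\ge1$, add $d$ universal intervals as in Lemma 2 and apply Theorem 3. We get a cover by $d$ paths, or a barrier $U$ consisting of original tasks. In the second case $|U|-|N(U)|\ge d$ in $G_c$. Equality holds, since every matching misses at least $|U|-|N(U)|$ tasks. The second barrier inequality then shows that the set $Y$ of tasks outside $U\cup N(U)$ is nonempty.

Suppose that $d$ paths cover $G_c-u-v$. Then $uv$ belongs to a maximum matching, and such a matching matches $N(U)$ into $U$. So $uv$ lies in $Y$ or joins $U$ to $N(U)$. Unless $Y=\{u,v\}$, deleting what remains of $N(U)$ from $G_c-u-v$ leaves at least $d+1$ more components than deleted vertices, which is impossible for a graph covered by $d$ paths. Hence at most one edge has to be tested, by one more application of Theorem 3. ∎

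### 4.2 A related problem: maximum scatter

The maximum scatter travelling salesman problem asks for a tour whose shortest edge is as long as possible.

**Corollary 1.** *Fix a polyhedral norm $\|x\|=\max_{i\le r}|\langle h_i,x\rangle|$ with rational vectors $h_i$. For rational points, the maximum scatter travelling salesman problem under this norm is solvable exactly in polynomial time. This includes the $\ell_1$ and $\ell_\infty$ norms in every fixed dimension.*

*Proof.* Give a point $p$ the box $\prod_i[\langle h_i,p\rangle,\langle h_i,p\rangle+\Delta]$. Two boxes are disjoint exactly when their points are at distance greater than $\Delta$. Apply Theorem 2 with $\Delta$ equal to $0$ and to each pairwise distance, and keep the tour found for the largest $\Delta$. If none is found, every tour is optimal. ∎

## 5 Conclusion

Scheduling identical coupled-tasks with $a>b>0$ and idle time $a+b$ is polynomial when compatibility means disjointness of given boxes in a fixed dimension. With frequency bands alone, it takes time $O(n\log n)$.

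For $r\ge2$ our exponent is far too large for practice. We do not know whether a running time $f(r)\,n^{O(1)}$ is possible. Nor do we treat $a=b$ or idle times longer than $a+b$, for which Lemma 1 no longer applies.
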